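\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\MKQ}{\mathrm{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\env}{\operatorname{env}}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{The Exact Dimension-Free Rate Exponent for Strongly Convex Optimization with Smooth Markovian Samples under a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Exact Rate Exponent under a Spectral Gap}
\institute{}
\maketitle

\begin{abstract}
Guarantees for gradient methods with Markovian noise are usually stated in terms of the mixing time. We determine what can be guaranteed when only the relaxation time $t$ (the inverse spectral gap) of a stationary chain is bounded. Let the objective be $\mu$-strongly convex, let every sampled function have curvature between $-\rho<0$ and $L>\mu$, and let the initial distance and the gradient variance at the optimum be bounded. We prove that the smallest mean squared error that $N$ oracle calls guarantee in all dimensions is $(t/N)^{\alpha_*+o(1)}$, where $\alpha_*\in(0,1)$ solves
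\[
\alpha\int_0^1\frac{(1-u)^\alpha-u^\alpha}{1-2u}\,du=\frac{\mu(L+\rho)}{L(\mu+\rho)}.
\]
Thus the classical $1/N$ rate is lost, and the condition number moves into the exponent: for $L$-smooth samples, $\alpha_*\sim\frac2\pi\sqrt{2\mu/L}$ as $L/\mu\to\infty$. The upper bound is attained by logarithmically many coupled copies of minibatch gradient descent. The lower bound holds for all randomized algorithms, in dimension polynomial in $N$, with a reversible chain that depends on $N$.
\end{abstract}

\section{Introduction}
Many optimization methods are fed by a Markov chain: a token that walks on a network, a simulated dynamical system, or a set of links that switch on and off. There are two standard measures of the dependence in such data. The mixing time $\tau$ says how soon the chain forgets its worst initial state. The relaxation time $t$ says how soon correlations decay in equilibrium. One always has $t\le2\tau$, but the ratio $\tau/t$ is unbounded, for example on expanders and on products of many independent chains.

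To estimate a gradient at a fixed point, the relaxation time is enough: the average of $N$ samples has squared error $O(t/N)$. An optimization method, however, chooses its points using past samples, so these points are correlated with the state of the chain. The standard guarantees for strongly convex problems remove this correlation by mixing, and give the error $\tilde O(\tau/N)$ in every dimension. We ask what can be guaranteed in terms of $t$ alone.\\

\noindent\textbf{Related work.}
Rates in terms of the mixing time are known for mirror descent \cite{duchi}, for least squares \cite{nagaraj}, for SGD \cite{even} and for methods with random batch sizes \cite{dorfman,beznosikov}. Recent papers treat high-probability bounds \cite{sarkar}, more general dependence \cite{fort} and non-ergodic chains \cite{biyikoglu}. Our starting point is the paper of Solodkin et al.\ \cite{solodkin}. They bound the squared gradient noise almost surely by $\sigma^2+\delta^2\norm{x-x^*}^2$, obtain the oracle complexity
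\begin{equation}\label{eq:source}
\tilde O\left(\Big(\sqrt{\tfrac L\mu}+\tfrac{\tau\delta^2}{\mu^2}\Big)\log\tfrac1\varepsilon+\tfrac{\tau\sigma^2}{\mu^2\varepsilon}\right),
\end{equation}
and apply it to consensus. They observe that their noise bound covers samples with uniformly Lipschitz gradients, convex or not. This is the class that we study.

The effect of adaptively chosen queries is the subject of adaptive data analysis \cite{dwork,hardt}, where correlated observations were considered in \cite{kontorovich,rapoport}. We know of no earlier determination of the minimax rate for our class under a spectral gap.

Several of our tools have precedents. We combine convexity inequalities as in the analysis of optimal momentum methods \cite{vanscoy,taylor}. We pass from a scalar inequality to a matrix one by a version of the Kalman--Yakubovich--Popov lemma \cite{rantzer}, a tool used in optimization since \cite{lessard}. Our coupling of copies resembles algebraically stable Runge--Kutta schemes \cite{burrage}. In the lower bound, maxima over exponentially many nearly orthogonal directions follow \cite{feldman}, and thresholds that hide random directions follow \cite{woodworth}.\\

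\noindent\textbf{Our contributions.}
Let the objective be $\mu$-strongly convex, let the samples have curvature in $[-\rho,L]$ with $L>\mu$, and let the chain be stationary (see Section~\ref{sec:problem} for the full assumptions). Put
\begin{equation}\label{eq:G}
G(\alpha)=\alpha\int_0^1\frac{(1-u)^\alpha-u^\alpha}{1-2u}\,du,\qquad
\theta(\mu,L,\rho)=\frac{\mu(L+\rho)}{L(\mu+\rho)},
\end{equation}
and let $\alpha_*\in(0,1]$ be the root of $G(\alpha)=\theta(\mu,L,\rho)$.
\begin{itemize}
\item For every $\alpha<\alpha_*$ we give a method with mean squared error $\tilde O((t/N)^\alpha)$ in every dimension (Theorem~\ref{th:upper}). It needs no mixing time, and apart from smoothness it needs only a second moment of the gradient at the optimum.
\item For $\rho>0$ we have $\alpha_*<1$, and no randomized algorithm achieves a larger exponent in dimension $d\ge N^{22}$ (Theorem~\ref{th:lower}). In particular, $\tau$ cannot be replaced by $t$ in \eqref{eq:source}, whatever the method.
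\end{itemize}
So the exponent is $1$ for convex samples, and any amount of negative curvature lowers it. For $L$-smooth samples ($\rho=L$), accuracy $\varepsilon$ costs $t\,\varepsilon^{-1/\alpha_*+o(1)}$ calls, with $1/\alpha_*$ of order $\sqrt{L/\mu}$.

These results determine the exponent only; we do not track how the constants depend on $\mu,L,\rho$. The hard instance depends on $N$. For one fixed chain with a finite mixing time, the rate $1/N$ returns when $N$ is much larger than $\tau$.

\subsection{Technical Preliminaries}
For a closed proper convex function $H$ let $\env_H(x)=\min_X\{H(X)+\frac12\norm{x-X}^2\}$. We call the minimizer the \emph{proximal point} of $x$. The following facts are standard \cite{bauschke}.

\begin{lemma}\label{lem:convex}
(a) If $\hat f$ is convex and $1$-smooth, then
\[
\hat f(y)\ge\hat f(x)+\ip{\nabla\hat f(x)}{y-x}+\tfrac12\norm{\nabla\hat f(y)-\nabla\hat f(x)}^2 .
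\]
(b) The function $\env_H$ is convex and $1$-smooth. The proximal point $X$ is characterized by $x-X\in\partial H(X)$, and $\nabla\env_H(x)=x-X$. If $H$ is $c$-strongly convex, then $\env_H$ is $\frac c{1+c}$-strongly convex.
\end{lemma}

Both of our bounds rest on one special function. For $0<\alpha<1$ let $\zeta$ be a random variable with $\Prob(\zeta>u)=u^{-\alpha}$ for $u\ge1$, and put
\begin{equation}\label{eq:m}
m(y)=\E e^{-y(\zeta-1)}=y^\alpha\int_y^\infty e^{y-u}\alpha u^{-\alpha-1}du\le\min\{1,1/y\}.
\end{equation}

\begin{lemma}\label{lem:G}
We have $\E(\zeta-1)^{\alpha-1}=1$ and
\[
\int_0^\infty m(y)y^{-\alpha}dy=\Gamma(1-\alpha),\qquad
\int_0^\infty m(y)^2y^{-\alpha}dy=\Gamma(1-\alpha)G(\alpha).
\]
The function $G$ is an increasing bijection of $(0,1]$, and $G(\alpha)\sim\pi^2\alpha^2/4$ as $\alpha\to0$.
\end{lemma}
\begin{proof}
The variable $1/\zeta$ has density $\alpha u^{\alpha-1}$ on $(0,1)$. Hence $\E(\zeta-1)^{\alpha-1}=\alpha\int_0^1(1-u)^{\alpha-1}du=1$. For an independent copy $\zeta'$,
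\[
\E(\zeta+\zeta'-2)^{\alpha-1}=\alpha^2\int_0^1\!\!\int_0^1(u+v-2uv)^{\alpha-1}dv\,du=G(\alpha).
\]
Both integrals now follow from $\int_0^\infty e^{-cy}y^{-\alpha}dy=\Gamma(1-\alpha)c^{\alpha-1}$.

The integrand in \eqref{eq:G} is symmetric about $u=1/2$. For $u<1/2$, both $\alpha(1-u)^\alpha$ and $1-(u/(1-u))^\alpha$ increase strictly in $\alpha\in(0,1]$, and so does $G$. It is continuous, and $G(1)=1$. By dominated convergence, $G(\alpha)/\alpha^2\to\int_0^1\frac{\ln((1-u)/u)}{1-2u}du=\pi^2/4$.\hfill$\square$
\end{proof}

\section{Problem and Assumptions}\label{sec:problem}
We consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ f(x)=\E_{Z\sim\pi}F(x,Z).
\end{equation}
At time $k=1,\dots,N$ an algorithm chooses a point $x$, using earlier answers and private randomness, and receives $F(x,Z_k)$ and $\nabla F(x,Z_k)$. It does not see $Z_k$. At the end it outputs a point $\hat x$. It knows the parameters $0<\mu<L$, $\rho\ge0$, $R>0$, $\sigma\ge0$ and $t\in\mathbb N$ of the following assumptions.

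\begin{assumption}\label{as:f}
The function $f$ is $\mu$-strongly convex, and its minimizer satisfies $\norm{x^*}\le R$.
\end{assumption}

\begin{assumption}\label{as:F}
For every $z$, the function $F(\cdot,z)$ is differentiable, and both $F(\cdot,z)+\frac\rho2\norm\cdot^2$ and $\frac L2\norm\cdot^2-F(\cdot,z)$ are convex.
\end{assumption}
Equivalently, $x\mapsto\nabla F(x,z)-\frac{L-\rho}2x$ is $\frac{L+\rho}2$-Lipschitz. The case $\rho=L$ is the usual $L$-smoothness of the samples, and the case $\rho=0$ adds convexity. Under Assumptions~\ref{as:f} and~\ref{as:F}, $f$ is $L$-smooth.

\begin{assumption}\label{as:chain}
The sequence $(Z_k)$ is a stationary Markov chain with kernel $\MKQ$ and law $\pi$. Every $\varphi\in L^2(\pi)$ with mean zero satisfies $\norm{\MKQ^t\varphi}_{L^2(\pi)}\le\frac12\norm\varphi_{L^2(\pi)}$.
\end{assumption}
For a reversible chain, the least such $t$ is of the order of the inverse absolute spectral gap. The assumption made in \cite{solodkin} is that the Dobrushin coefficient of $\MKQ^k$ is at most $4^{-\lfloor k/\tau\rfloor}$. Then $\MKQ^{2\tau}-\pi$ has norm at most $1/8$ on $L^\infty$ and at most $2$ on $L^1$. By interpolation, Assumption~\ref{as:chain} holds with $t=2\tau$.

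\begin{assumption}\label{as:noise}
We have $\E_\pi\nabla F(x,Z)=\nabla f(x)$ for all $x$, and $\E_\pi\norm{\nabla F(x^*,Z)}^2\le\sigma^2$.
\end{assumption}

Below, $C$ denotes constants that depend only on $\alpha,\mu,L,\rho$ and may change from line to line.

\section{Main results}
\subsection{The method and its convergence}
Algorithm~\ref{alg} keeps $K$ points. In each sweep it evaluates a minibatch gradient at each of them and recombines the results with a fixed matrix.

\begin{algorithm}[h]
\caption{\texttt{Coupled Minibatch GD}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Parameters:} matrix $A\in\R^{K\times K}$, numbers $\ell_0,\ell$, batch size $B$, number of sweeps $T$
\State \textbf{Initialization:} $x_1^0=\dots=x_K^0=0$
\For{$k=0,\dots,T-1$}
\For{$j=1,\dots,K$}
\State $g_j^k=$ the average of $\nabla F(x_j^k,Z_s)$ over the next $B$ time steps $s$
\EndFor
\State $x_i^{k+1}=\sum_{j=1}^KA_{ij}\,(g_j^k-\ell_0x_j^k)/\ell$ \ for $i=1,\dots,K$
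\EndFor
\State \textbf{Output:} $\hat x=x_K^T$
\end{algorithmic}
\end{algorithm}

We will choose $A$ so that every sweep is a contraction in a weighted norm, whatever the samples are. The noise then matters only at the fixed point of the noiseless sweep. This point is deterministic, so the relaxation time controls the noise there. The task is to place the last component of the fixed point close to $x^*$ without making its weight too small.

Fix $\alpha\in(0,\alpha_*)$. Choose $\epsilon>0$ so small that $L'=L+\epsilon$ and $\rho'=\rho+\epsilon$ satisfy $\theta':=\theta(\mu,L',\rho')>G(\alpha)$, and fix $\theta_1\in(G(\alpha),\theta')$. For $q>1$ and $i\in\mathbb Z$ put
\[
S_i=q^{\alpha i},\qquad D_i=(q-1)q^{(\alpha-1)i}.
\]
Define rational functions $m_i=m_i(\lambda)$ by $m_0=1$ and
\begin{equation}\label{eq:rec}
S_i(1-m_i)-S_{i-1}(1-m_{i-1})=\lambda D_im_i .
\end{equation}
We begin with a scalar inequality.

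\begin{lemma}\label{lem:scalar}
There is $q>1$ such that $m_0,m_1,\dots$ are linearly independent and, for all $K\ge1$ and $\lambda\ge0$, we have $m_K\in[0,1]$ and
\[
\lambda\sum_{i=1}^KD_im_i(m_i-\theta_1)\le3 .
\]
\end{lemma}
\begin{proof}
With $a=q^{-\alpha}$, the recursion reads
\[
m_i=\frac{1-a+am_{i-1}}{1+(q-1)q^{-i}\lambda},
\]
so $m_i\in[0,1]$ for $\lambda\ge0$. At $\lambda=-q^i/(q-1)$ the functions $m_0,\dots,m_{i-1}$ are regular, and $m_i$ has a pole unless its numerator vanishes. The value of that numerator is analytic in $q>1$ and tends to $1$ as $q\to\infty$. So linear independence holds for all but countably many $q$.

Let $l=\lfloor\log_q\zeta\rfloor$ and define the decreasing function
\[
\tilde m(y)=\E\prod_{j=0}^l\frac1{1+(q-1)q^jy}.
\]
The sum $\sum_{j=0}^l(q-1)q^j$ lies in $(\zeta-1,q\zeta-1]$. Hence the product tends to $e^{-y(\zeta-1)}$ as $q\downarrow1$, and it is at most $1/(1+y(\zeta-1))$. This bound is integrable against $y^{-\alpha}dy\,d\Prob$, because $\E(\zeta-1)^{\alpha-1}=1$. Put $I_k=\int_0^\infty\tilde m(y)^ky^{-\alpha}dy$. Dominated convergence and Lemma~\ref{lem:G} give $I_2/I_1\to G(\alpha)$. We fix $q$ for which $qI_2\le\theta_1I_1$ and linear independence holds.

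Let $\lambda>0$, $y_i=\lambda q^{-i}$ and $\tilde m_i=\tilde m(y_i)$. Then $\lambda D_i=\lambda^\alpha(q-1)y_i^{1-\alpha}$. Since $\tilde m(y)^ky^{-\alpha}$ decreases, the sum $\sum_{i\in\mathbb Z}\lambda D_i\tilde m_i^k$ lies between $\lambda^\alpha I_k$ and $q\lambda^\alpha I_k$. Therefore $\sum_{i\in\mathbb Z}\lambda D_i\tilde m_i(\tilde m_i-\theta_1)\le0$. As $\tilde m_i$ increases with $i$, all negative terms precede all positive ones. So the sum over $i\le K$ is also nonpositive.

Since $\Prob(l\ge j)=a^j$, we have $\tilde m(y)=(1-a+a\tilde m(qy))/(1+(q-1)y)$. Thus $\tilde m_i$ satisfies \eqref{eq:rec} for all $i\in\mathbb Z$. Telescoping gives $\sum_{i\le0}\lambda D_i\tilde m_i\le1$, and hence
\[
\sum_{i=1}^K\lambda D_i\tilde m_i(\tilde m_i-\theta_1)\le1 .
\]
Finally, $e_i=m_i-\tilde m_i$ is nonnegative and satisfies $\lambda D_ie_i=S_{i-1}e_{i-1}-S_ie_i$. So $\sum_{i\ge1}\lambda D_ie_i\le1$, and replacing $\tilde m_i$ by $m_i$ adds at most $2$.\hfill$\square$
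\end{proof}

The next lemma turns this inequality into a matrix. For $\Sigma\in\R^{K\times K}$ we write $(\Sigma X)_i=\sum_{j=1}^K\Sigma_{ij}X_j$.

\begin{lemma}\label{lem:matrix}
For every $K$ there is $\Sigma\in\R^{K\times K}$ with $\Sigma+\Sigma^\top\succeq0$ and the following property. For all $X_0,\dots,X_K\in\R^d$, the vectors $\Delta_i=S_i(X_0-X_i)-S_{i-1}(X_0-X_{i-1})$ satisfy
\[
\sum_{i=1}^K\big\langle\Delta_i,\,X_i-\theta'X_0+D_i^{-1}(\Sigma X)_i\big\rangle
\le3\norm{X_0}^2-(\theta'-\theta_1)S_K\norm{X_K-X_0}^2 .
\]
\end{lemma}
\begin{proof}
It suffices to treat $d=1$. Consider the quadratic form
\[
\mathcal Q(X)=3X_0^2-(\theta'-\theta_1)S_K(X_K-X_0)^2-\sum_{i=1}^K\Delta_i(X_i-\theta'X_0).
\]
At $X_i=m_i(\lambda)$ with $\lambda\ge0$ we have $\Delta_i=\lambda D_iX_i$ and $\sum_i\Delta_i=S_K(1-m_K)\ge S_K(1-m_K)^2$. By Lemma~\ref{lem:scalar}, $\mathcal Q\ge0$ at these points.

Let $v_i(\lambda)=m_i(\lambda)\prod_{j=1}^K(1+(q-1)q^{-j}\lambda)$. These polynomials are linearly independent, $v_0$ has degree $K$, and the others have smaller degree. So $v_1,\dots,v_K$ form a basis of the polynomials of degree less than $K$, and the vectors $v(\lambda)=(v_i(\lambda))_{i=0}^K$ span $\R^{K+1}$. Let $Q(\lambda,\lambda')$ be the symmetric bilinear form of $\mathcal Q$ evaluated at $v(\lambda),v(\lambda')$.

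The polynomial $Q(\lambda,\lambda)$ is nonnegative on $[0,\infty)$. Hence it equals $p_1(\lambda)^2+\lambda p_2(\lambda)^2$ with real polynomials $p_1,p_2$. (This is the Markov--Luk\'acs theorem: the factors $\lambda+c$ with $c\ge0$ and the nonnegative quadratics have this form, and the form is preserved by products.) Here $\deg p_1\le K$ and $\deg p_2<K$. Dividing out a factor that vanishes on the diagonal, we get
\[
Q(\lambda,\lambda')=p_1(\lambda)p_1(\lambda')+\tfrac{\lambda+\lambda'}2p_2(\lambda)p_2(\lambda')+\tfrac{\lambda-\lambda'}2p_3(\lambda,\lambda'),
\]
where $p_3$ is antisymmetric and has degree less than $K$ in each variable. Define $\Sigma$ by
\[
\sum_{i,j=1}^K\Sigma_{ij}v_i(\lambda)v_j(\lambda')=p_2(\lambda)p_2(\lambda')+p_3(\lambda,\lambda').
\]
Then $\Sigma+\Sigma^\top\succeq0$. At $X=v(\lambda)$ we have $\Delta_i/D_i=\lambda X_i$. So the bilinear form of $\mathcal Q(X)-\sum_i\Delta_iD_i^{-1}(\Sigma X)_i$ takes the value $p_1(\lambda)p_1(\lambda')$ at $v(\lambda),v(\lambda')$. These vectors span $\R^{K+1}$, so this form is nonnegative.\hfill$\square$
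\end{proof}

We can now specify the algorithm. With $D=\operatorname{diag}(D_1,\dots,D_K)$, let
\begin{equation}\label{eq:param}
\ell_0=\tfrac{L-\rho}2,\quad\ell=\tfrac{L'+\rho'}2,\quad
\Lambda=\tfrac{\rho'+\mu}{L'-\mu}D^{-1}\Sigma,\quad A=(I+\Lambda)^{-1}(\Lambda-I).
\end{equation}
For $x=(x_1,\dots,x_K)$ put $\norm x_D^2=\sum_iD_i\norm{x_i}^2$ and $\mathcal T(x)_i=(\nabla f(x_i)-\ell_0x_i)/\ell$. Let $\vartheta=(L+\rho)/(L'+\rho')<1$.

\begin{lemma}\label{lem:fixed}
Let Assumptions~\ref{as:f} and~\ref{as:F} hold. Then $\norm{Ay}_D\le\norm y_D$ for all $y$. The equation $\bar x=A\mathcal T(\bar x)$ has a unique solution, and
\[
\norm{\bar x}_D\le CR,\qquad\norm{\bar x_K-x^*}^2\le Cq^{-\alpha K}R^2 .
\]
\end{lemma}
\begin{proof}
Since $\ip{\Lambda y}y_D\ge0$, the matrix $I+\Lambda$ is invertible. The relation $x=Ay$ means $x+y=-\Lambda(x-y)$. It gives $\norm x_D^2-\norm y_D^2=-\ip{\Lambda(x-y)}{x-y}_D\le0$. So $A\mathcal T$ is a $\vartheta$-contraction, and $\norm{\bar x}_D\le\norm{\mathcal T(0)}_D/(1-\vartheta)\le CR$, because $\sum_{i\ge1}D_i\le C$.

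Set $\bar x_0=x^*$ and, for $0\le i\le K$,
\[
X_i=\bar x_i-\nabla f(\bar x_i)/L',\qquad\psi_i=\nabla f(\bar x_i)-\mu(\bar x_i-x^*).
\]
The fixed point equation says that $\nabla f(\bar x_i)+\rho'\bar x_i=-L'(\Lambda X)_i$ for $i\ge1$. Substituting the definitions of $\Lambda$ and $\theta'$, we obtain
\begin{equation}\label{eq:psi}
X_i-\theta'X_0+D_i^{-1}(\Sigma X)_i=-(\theta'/\mu)\,\psi_i .
\end{equation}
Apply Lemma~\ref{lem:convex}(a) to $\hat f=(f-f(x^*)-\frac\mu2\norm{\cdot-x^*}^2)/(L'-\mu)$. With $\varphi_i=\frac{(L'-\mu)^2}{L'}\big(\hat f(\bar x_i)-\frac12\norm{\nabla\hat f(\bar x_i)}^2\big)$ it becomes
\[
\varphi_j\ge\varphi_i+\ip{\psi_i}{X_j-X_i}\qquad(0\le i,j\le K).
\]
Since $\varphi_0=0$ and $\psi_0=0$, we get $\varphi_K\ge0$. Take $j=i-1$ with weight $S_{i-1}$ and $j=0$ with weight $S_i-S_{i-1}$. This gives $\ip{\psi_i}{\Delta_i}\le S_{i-1}\varphi_{i-1}-S_i\varphi_i$, so $\sum_i\ip{\psi_i}{\Delta_i}\le0$.

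By \eqref{eq:psi}, the left side in Lemma~\ref{lem:matrix} is nonnegative. Hence $(\theta'-\theta_1)S_K\norm{X_K-x^*}^2\le3R^2$. It remains to note that $\norm{X_K-x^*}\ge(1-L/L')\norm{\bar x_K-x^*}$.\hfill$\square$
\end{proof}

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:f}--\ref{as:noise} hold, let $0<\alpha<\alpha_*$, and let $n=N/t\ge C$. Run Algorithm~\ref{alg} with the parameters \eqref{eq:param} and
\[
K=\lceil\log_qn\rceil,\qquad T=\lceil\log_{1/\vartheta}n\rceil,\qquad B=\lfloor N/(KT)\rfloor .
\]
It makes at most $N$ oracle calls, and in every dimension
\[
\E\norm{\hat x-x^*}^2\le C(R^2+\sigma^2)\,n^{-\alpha}\ln^2n .
\]
\end{theorem}
\begin{proof}
Let $\xi_i^k$ be the average of $\nabla F(\bar x_i,Z_s)-\nabla f(\bar x_i)$ over the batch used for $g_i^k$. By Assumption~\ref{as:F}, each map $x\mapsto(\nabla F(x,z)-\ell_0x)/\ell$ is $\vartheta$-Lipschitz, and so is every average of such maps. Thus, for every realization of the chain,
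\[
\norm{x^{k+1}-\bar x}_D\le\vartheta\norm{x^k-\bar x}_D+\norm{\xi^k}_D/\ell .
\]
The point $\bar x_i$ is deterministic. By Assumption~\ref{as:chain}, the noise at $\bar x_i$ has correlation at most $2^{-\lfloor j/t\rfloor}$ at lag $j$. Therefore
\[
\E\norm{\xi_i^k}^2\le\frac{4t}B\Big(2\sigma^2+2(L+\rho)^2\norm{\bar x_i-x^*}^2\Big),
\]
and $\E\norm{\xi^k}_D^2\le C(R^2+\sigma^2)t/B$ by Lemma~\ref{lem:fixed}. Minkowski's inequality gives
\[
\E\norm{x^T-\bar x}_D^2\le C(R^2+\sigma^2)(\vartheta^{2T}+t/B)\le C(R^2+\sigma^2)\frac{\ln^2n}n .
\]
The last copy has weight $D_K\ge n^{\alpha-1}/C$, so $\E\norm{x_K^T-\bar x_K}^2\le C(R^2+\sigma^2)n^{-\alpha}\ln^2n$. By Lemma~\ref{lem:fixed}, $\norm{\bar x_K-x^*}^2\le CR^2n^{-\alpha}$.\hfill$\square$
\end{proof}

\subsection{The matching lower bound}
The hard objective depends on a hidden matrix $V$. Each state of the chain carries a noisy copy of $V$, and a run meets at most $n\asymp N/t$ copies. A sampled function is built from a maximum over $V$ and exponentially many copies, including all those met during the run. At a fixed point, the maximum is attained at $V$. At a point chosen by the algorithm, it is attained at one of the $n$ copies, so the algorithm learns nothing beyond them. For the second property we need a function that decreases under Bayesian shrinkage, and we construct it first.

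In this subsection $\rho>0$ and $\alpha\in(\alpha_*,1)$, and the letters $q,K,\theta'$ have new meanings. Choose $\mu'\in(\mu,L)$ such that $\theta':=\theta(\mu',L,\rho)<G(\alpha)$. Put
\[
\gamma=\frac{\mu'+\rho}{L-\mu'},\qquad r=\frac\rho{L\gamma}=1-\theta',\qquad n=\lceil41N/t\rceil,\qquad\beta=n^{-6}.
\]
We assume that $n$ is sufficiently large and that $d\ge N^{22}$. The symbol $o(\cdot)$ refers to $n\to\infty$.

For $q>1$ let $K$ be the least integer with $q^K\ge n^2$. Index the coordinates of $\R^K$ by $j=0,\dots,K-1$, and let
\[
\lambda_j=q^j,\qquad M=\operatorname{diag}(\lambda_j),\qquad J=(I+M/n)^{-1},\qquad s_j^\circ=\lambda_j^{-\alpha/2}.
\]

\begin{lemma}\label{lem:core}
There are constants $q>1$ and $b_0>0$, independent of $n$, and a function $h:\R^K\to\R$ with the following properties, where $b=(b_0,0,\dots,0)$.
\begin{enumerate}
\item[(a)] $h$ is $n$-smooth and $\frac n{n+1}$-strongly convex, and $\min h=h(0)=0$.
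\item[(b)] $(1+\beta)h(cJs)\le h(s)$ for all $s$ and all $c\in[1,1+\beta]$.
\item[(c)] $h(s)\ge h(s^\circ)+\ip{rs^\circ+b}{s-s^\circ}-o(n^{-\alpha})$, uniformly in $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.} Let $\omega\ge0$ be a random variable with a finitely supported law $\nu$. Put $w_j(u)=\E[e^{-\lambda_j(\omega-u)}\mathbf 1_{\omega>u}]$ and, with $0/0=0$,
\[
s(\nu)=\E e^{-\omega M}s^\circ,\qquad
\Phi(\nu)=\sum_j\lambda_j(s_j^\circ)^2\int_0^\infty\frac{w_j(u)^2}{\Prob(\omega>u)}\,du .
\]
The map $s(\nu)$ is linear. The functional $\Phi$ is convex, because $(w,p)\mapsto w^2/p$ is convex. Hence
\[
h_1(s)=\tfrac12\norm s^2+\inf\{\Phi(\nu):s(\nu)=s\}
\]
is $1$-strongly convex, with values in $[0,\infty]$. Replacing $\omega$ by $\omega+v$ with $v\ge0$ changes $s=s(\nu)$ into $e^{-vM}s$ and increases $\Phi$ by
\[
\sum_j\lambda_js_j^2\int_0^ve^{-2\lambda_j(v-u)}du=\tfrac12\norm s^2-\tfrac12\norm{e^{-vM}s}^2 .
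\]
So $h_1(e^{-vM}s)\le h_1(s)$. Let $h(s)=\inf_{s'}\{h_1(s')+\frac n2\norm{s-s'}^2\}$, shifted by a constant so that $h(0)=0$. As $\norm{e^{-vM}}\le1$, we also have $h(e^{-vM}s)\le h(s)$. Letting $v\to\infty$ shows that $0$ minimizes $h$. Now (a) follows from Lemma~\ref{lem:convex}(b), applied to the closure of $h_1/n$. In particular, $\frac14\norm s^2\le h(s)\le\frac n2\norm s^2$.

\emph{Property (b).} We have $J=\E e^{-\mathcal EM/n}$ for a standard exponential variable $\mathcal E$. For $u\in[1/n,n]$, the variance of $e^{-u\mathcal E}$ is $\frac{u^2}{(1+2u)(1+u)^2}\ge\frac1{12n^2}$. Jensen's inequality for the strongly convex function $h$ gives
\[
h(Js)\le h(s)-\frac{\norm s^2}{48n^2}\le\Big(1-\frac1{24n^3}\Big)h(s).
\]
By smoothness, $h(cs)\le(1+8n\beta)h(s)$. Together these bounds give (b).

\emph{Property (c).} With $m$ from \eqref{eq:m}, define
\[
\cK(y)=\int_0^y\big(2e^{u-y}m(u)-m(u)^2\big)du-\theta'(1-e^{-y}).
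\]
This function is continuous, and $|\cK(y)|\le5\min\{y,1\}$. By Fubini's theorem, \eqref{eq:m} and Lemma~\ref{lem:G},
\[
\int_0^\infty\cK(y)\alpha y^{-\alpha-1}dy=\Gamma(1-\alpha)\big(2G(\alpha)-G(\alpha)-\theta'\big)>0 .
\]
The function $u\mapsto\cK(e^u)e^{-\alpha u}$ is continuous and decays exponentially at both ends. Its Riemann sums therefore converge to its integral uniformly in the offset of the grid. So we can fix $q$ such that $\sum_{j\in\mathbb Z}q^{-\alpha j}\cK(q^jy)\ge0$ for all $y\ge0$.

The terms with $j<0$ contribute at most $Cy$, and those with $j\ge K$ at most $Cn^{-2\alpha}$. The remaining sum is also bounded by $C$ in absolute value. Hence, for a suitable constant $b_0$,
\begin{equation}\label{eq:trunc}
\sum_{j=0}^{K-1}(s_j^\circ)^2\cK(\lambda_jy)\ge-b_0(1-e^{-y})-Cn^{-2\alpha}\qquad(y\ge0).
\end{equation}
In the definition of $\Phi$, use the inequality $w^2/p\ge2w\,m(\lambda_ju)-p\,m(\lambda_ju)^2$. Together with \eqref{eq:trunc}, this gives
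\begin{align*}
\Phi(\nu)&\ge\E\sum_j(s_j^\circ)^2\Big(\cK(\lambda_j\omega)+\theta'(1-e^{-\lambda_j\omega})\Big)\\
&\ge\ip{b-\theta's^\circ}{s(\nu)-s^\circ}-Cn^{-2\alpha}.
\end{align*}
Thus $h_1(s)\ge\frac12\norm{s^\circ}^2+\ip{rs^\circ+b}{s-s^\circ}-Cn^{-2\alpha}$, while the choice $\omega=0$ gives $h_1(s^\circ)\le\frac12\norm{s^\circ}^2$. The infimum that defines $h$ does not raise the value at $s^\circ$, and it lowers this affine bound by $\norm{rs^\circ+b}^2/(2n)=o(n^{-\alpha})$. This proves (c).\hfill$\square$
\end{proof}

Next we build the sampled functions. Let $R_0=2/\sqrt{1-q^{-\alpha}}\ge2\norm{s^\circ}$. For a finite family $\cY$ of $d\times K$ matrices, let $\mathcal C_\cY$ be the set of $g\in\R^d$ with $\norm{Y^\top g}\le1/n$ for all $Y\in\cY$. Define
\begin{equation}\label{eq:H}
H_\cY(X)=\max\Big\{\frac1{8n^2},\ \max_{Y\in\cY}h(Y^\top X)\Big\}+\max_{g\in\mathcal C_\cY}\Big\{\ip gX-\frac12\norm g^2\Big\}
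\end{equation}
for $\norm X\le R_0$, and $H_\cY(X)=\infty$ otherwise. Both terms are convex and minimal at $0$. The second one supplies curvature in the directions that $\cY$ does not see; its gradient is the projection of $X$ onto $\mathcal C_\cY$. Put
\[
F_\cY(x)=(L+\rho)\env_{\gamma H_\cY}(x)-\tfrac\rho2\norm x^2 .
\]
By Lemma~\ref{lem:convex}(b), $F_\cY$ satisfies Assumption~\ref{as:F}, and $\nabla F_\cY(0)=0$. Moreover,
\begin{equation}\label{eq:grad}
\nabla F_\cY(X+\gamma P)=L\gamma(P-rX)\qquad\text{whenever }P\in\partial H_\cY(X).
\end{equation}
We call a matrix $\hat Y$ \emph{dominated} by $\cY$ if, for all $X$,
\[
(1+\beta)h(\hat Y^\top X)\le\max_{Y\in\cY}h(Y^\top X),\qquad
(1+\beta)\norm{\hat Y^\top X}\le\max_{Y\in\cY}\norm{Y^\top X}.
\]

\begin{lemma}\label{lem:hide}
Fix $\cY$ and $x$. Let $\cY'$ be obtained from $\cY$ by adding at most $17^n+1$ random matrices. Suppose that each of them has the form $\hat Y+\Xi$, where $\hat Y$ is deterministic and dominated by $\cY$, and each column of $\Xi$ has the law $\mathcal N(0,vI/d)$ for some $v\le2n^2$. Then, with probability at least $1-e^{-N}$, the functions $F_{\cY'}$ and $F_\cY$ have the same value and the same gradient at $x$.
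\end{lemma}
\begin{proof}
Let $X$ be the proximal point of $x$ for $\gamma H_\cY$, and let $g$ be its projection onto $\mathcal C_\cY$. Both have norm at most $R_0$. All the added matrices satisfy $\norm{\Xi^\top X}\le n^{-9}$ and $\norm{\Xi^\top g}\le n^{-9}$, except with probability at most
\[
4K(17^n+1)\exp\big(-d/(4KR_0^2n^{20})\big)\le e^{-N}.
\]
Here we used $d\ge N^{22}$, $n\le42N$ and $K\le C\ln n$.

Let $\bar h\ge1/(8n^2)$ be the first term of \eqref{eq:H} at $X$. On the above event, $\norm{\hat Y^\top X}\le2\sqrt{\bar h}$ and $\norm{\Xi^\top X}\le3n^{-8}\sqrt{\bar h}$. Domination and the smoothness of $h$ give
\begin{align*}
h\big((\hat Y+\Xi)^\top X\big)&\le\bar h\Big(\frac1{1+\beta}+6n^{-7}+5n^{-15}\Big)\le\bar h,\\
\norm{(\hat Y+\Xi)^\top g}&\le\frac1{n(1+\beta)}+n^{-9}\le\frac1n .
\end{align*}
So, in passing from $\cY$ to $\cY'$, the first term of \eqref{eq:H} keeps its value at $X$ and decreases nowhere. The second term keeps its value and its gradient at $X$. Hence $H_{\cY'}(X)=H_\cY(X)$ and $\partial H_{\cY'}(X)\supseteq\partial H_\cY(X)$. The claim follows from Lemma~\ref{lem:convex}(b).\hfill$\square$
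\end{proof}

We now define the chain. Let $\mathbb F$ be the free group on $8$ generators, with identity $e$ and word length $|\cdot|$. Its Cayley graph is the $16$-regular tree. A state is an array $z=(z_v)_{v\in\mathbb F}$ of $d\times K$ matrices, and under $\pi$ all entries are independent $\mathcal N(0,1/d)$. With probability $1/(100N)$, a step \emph{resets} the state to a fresh sample from $\pi$. Otherwise, with probability $\min\{1,2/t\}$, it \emph{moves} to $(z_{av})_v$, where $a$ is uniform among the generators and their inverses. In the remaining case the state is unchanged.

\begin{lemma}\label{lem:chain}
Started from $\pi$, this chain is reversible and satisfies Assumption~\ref{as:chain}. Its mixing time in the sense of \cite{solodkin} is at most $200N$.
\end{lemma}
\begin{proof}
Shifts preserve $\pi$ and the law of $a$ is symmetric, so the chain is reversible. The resets give the bound on the mixing time. For the gap we use a standard argument, cf.\ \cite{lyons}. The nonconstant products of normalized Hermite polynomials in the entries form an orthonormal basis of the mean-zero functions. The group $\mathbb F$ permutes this basis. A stabilizer preserves a finite nonempty subset of $\mathbb F$, so it is finite and therefore trivial. Thus the kernel of a move is a direct sum of copies of the simple random walk on the tree. That walk has norm $\sqrt{15}/8<1/2$ on $\ell^2(\mathbb F)$ \cite{kesten}. On mean-zero functions, $\MKQ$ therefore has norm at most $1-\min\{1/2,1/t\}$.\hfill$\square$
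\end{proof}

For a $d\times K$ matrix $V$, let $Y_*=(1+\beta)V$ and
\begin{align*}
\cY(z)&=\{Y_*\}\cup\{V+z_vM^{1/2}:|v|\le n\},\\
F(x,z)&=F_{\cY(z)}(x)-L\gamma\big\langle Vb+z_eb\,\mathbf 1_{\norm{z_eb}\le2b_0},\ x\big\rangle .
\end{align*}
There are at most $17^n$ elements $v$ with $|v|\le n$. We call $V$ \emph{good} if $\norm{Y_*^\top Y_*-I}\le1/n$.

\begin{lemma}\label{lem:mean}
If $V$ is good, then $f=\E_\pi F(\cdot,Z)$ is $\mu$-strongly convex, and
\[
\norm{x^*-V\hat s}=o(n^{-\alpha/2}),\qquad\text{where }\hat s=(1+\gamma r)s^\circ+\gamma b .
\]
Moreover, $\norm{x^*}\le C$ and $\norm{\nabla F(x^*,z)}\le C$ for all $z$.
\end{lemma}
\begin{proof}
Write $H_*$ and $F_*$ for the functions of the family $\{Y_*\}$. Split $X=X_\parallel+X_\perp$ with respect to the range of $Y_*$. The second term of \eqref{eq:H} is $\frac12\norm{X_\perp}^2$ plus a convex function of $X_\parallel$, and it equals $\frac12\norm X^2$ where $\norm{Y_*^\top X}<1/n$. Where $\norm{Y_*^\top X}>1/(\sqrt2n)$, the first term equals $h(Y_*^\top X)$, which is $(1-2/n)$-strongly convex in $X_\parallel$. These two open sets cover $\R^d$. So $H_*$ is $(1-2/n)$-strongly convex. By Lemma~\ref{lem:convex}(b) and the choice of $\gamma$, the function $F_*$ is $(\mu'-o(1))$-strongly convex.

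The matrix $V$ is dominated by $\{Y_*\}$, because $h$ is convex and $h(0)=0$. Fix $x$ and $y$. By Lemma~\ref{lem:hide}, the gradients of $F_{\cY(Z)}$ and $F_*$ agree at both points with probability at least $1-2e^{-N}$. On the remaining event we use Assumption~\ref{as:F}. This gives
\[
\ip{\nabla f(x)-\nabla f(y)}{x-y}\ge(\mu'-o(1))\norm{x-y}^2\ge\mu\norm{x-y}^2 .
\]
The truncated vector $z_eb$ has mean zero, so in the same way
\begin{equation}\label{eq:close}
\norm{\nabla f(x)-\nabla F_*(x)+L\gamma Vb}\le Ce^{-N}\norm x .
\end{equation}

Let $X^\circ=Y_*(Y_*^\top Y_*)^{-1}s^\circ$ and $P^\circ=Y_*(rs^\circ+b)$. We have $H_*(X^\circ)\le h(s^\circ)+C/n$ and $H_*(X)\ge h(Y_*^\top X)$. By Lemma~\ref{lem:core}(c), for all $X$,
\[
H_*(X)\ge H_*(X^\circ)+\ip{P^\circ}{X-X^\circ}-o(n^{-\alpha}).
\]
Put $x^\circ=X^\circ+\gamma P^\circ=V\hat s+O(1/n)$, and write $x^\circ=X+\gamma P$ with $P\in\partial H_*(X)$. Adding the subgradient inequality at $X$ to the last display gives
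\[
\norm{X-X^\circ}^2=\gamma\ip{P^\circ-P}{X-X^\circ}=o(n^{-\alpha}).
\]
Since $P^\circ-rX^\circ=Vb+O(1/n)$, formulas \eqref{eq:grad} and \eqref{eq:close} yield $\norm{\nabla f(x^\circ)}=o(n^{-\alpha/2})$. Strong convexity now gives the location of $x^*$. The last two bounds follow from $\norm{\hat s}\le C$, $\norm{\nabla F(0,z)}\le C$ and Assumption~\ref{as:F}.\hfill$\square$
\end{proof}

\begin{theorem}\label{th:lower}
Let $0<\mu<L$, let $\rho,R,\sigma>0$, and let $\alpha\in(\alpha_*,1)$. There are $c,n_0>0$, depending only on these parameters, with the following property. For all $t\ge1$, $N\ge n_0t$ and $d\ge N^{22}$, and for every randomized algorithm that makes $N$ oracle calls, some problem on $\R^d$ satisfies Assumptions~\ref{as:f}--\ref{as:noise} and
\[
\Prob\big(\norm{\hat x-x^*}^2\ge c\,(t/N)^\alpha\big)\ge0.9 .
\]
Its chain is reversible and has mixing time at most $200N$, and $\norm{\nabla F(x^*,z)}\le\sigma$ for every $z$.
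\end{theorem}
\begin{proof}
Draw $V$ with independent $\mathcal N(0,1/d)$ entries, independently of the chain. It is good with probability $1-o(1)$, since $\E\norm{V^\top V-I}_F^2\le2K^2/d$. Write $Z_1=(U_v)_v$ and $Y_v=V+U_vM^{1/2}$. Until the first reset we have $Z_k=(U_{a_kv})_v$, where $(a_k)$ is a lazy walk on the tree that is independent of $V$ and $U$.

The expected number of moves up to time $N$ is at most $2N/t$. So with probability at least $0.94$ there are no resets and fewer than $n$ moves. Condition on such a walk, and fix a connected set $\cA\subset\mathbb F$ of size $n$ that contains it. Then $\cY_\cA=\{Y_a:a\in\cA\}$ is contained in $\cY(Z_k)$ for every $k\le N$. Let $\bar Y$ be the average of these $n$ matrices. By Gaussian conditioning,
\[
V=\bar YJ+\Xi,
\]
where $\Xi$ is independent of $(Y_a)_{a\in\cA}$ and has independent columns $\mathcal N\big(0,\frac{\lambda_j}{n+\lambda_j}I/d\big)$.

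Consider an auxiliary run of the algorithm, with the same private randomness, in which the $k$-th query is answered using the function
\[
F_{\cY_\cA}(x)-L\gamma\ip{Y_{a_k}b}x .
\]
Condition on $(Y_a)_{a\in\cA}$ and on the private randomness. This fixes all queries and the output of the auxiliary run, and it does not change the law of $\Xi$ and $(U_v)_{v\notin\cA}$. The other members of $\cY(Z_k)$ are
\[
(1+\beta)\bar YJ+(1+\beta)\Xi\qquad\text{and}\qquad\bar YJ+(\Xi+U_vM^{1/2})\quad\text{with }v\notin\cA .
\]
The matrices $\bar YJ$ and $(1+\beta)\bar YJ$ are dominated by $\cY_\cA$. This follows from Lemma~\ref{lem:core}(b), the bound $\norm J\le n/(n+1)$, and the convexity of $h$ and of the norm. So Lemma~\ref{lem:hide} applies to each of the $N$ queries. Also $M^{1/2}b=b$, and before this conditioning $\norm{U_ab}\le2b_0$ holds for all $a\in\cA$ with probability $1-o(1)$. Hence, with probability $1-o(1)$, the true oracle gives the same $N$ answers, and the true run coincides with the auxiliary one.

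The vector $\Xi\hat s$ is an isotropic Gaussian. Taking $j$ with $n\le\lambda_j<qn$ shows that $\E\norm{\Xi\hat s}^2\ge\frac12(qn)^{-\alpha}$. Among balls of a given radius, the centered one has the largest Gaussian measure. So with probability $1-o(1)$ the auxiliary output is at squared distance at least $\frac18(qn)^{-\alpha}$ from $V\hat s=\bar YJ\hat s+\Xi\hat s$.

Altogether, with probability at least $0.9$, the matrix $V$ is good and $\norm{\hat x-V\hat s}^2\ge\frac18(qn)^{-\alpha}$. Fix a good $V$ for which the conditional probability of this event is at least $0.9$. On this event $\norm{\hat x-x^*}^2\ge n^{-\alpha}/C$, by Lemma~\ref{lem:mean}. Finally, replace $F(x,z)$ by $\varsigma^2F(x/\varsigma,z)$ with $\varsigma=\min\{R,\sigma\}/C$, and apply the argument to the correspondingly rescaled algorithm. This preserves the curvature bounds and gives $\norm{x^*}\le R$ and $\norm{\nabla F(x^*,z)}\le\sigma$.\hfill$\square$
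\end{proof}

These instances satisfy $\norm{\nabla F(x,z)-\nabla f(x)}^2\le2\sigma^2+2(L+\rho)^2\norm{x-x^*}^2$ for all $x$ and $z$. So they meet all four assumptions of \cite{solodkin}. Letting $\alpha$ tend to $\alpha_*$ from both sides in Theorems~\ref{th:upper} and~\ref{th:lower} gives the exact exponent.

\begin{corollary}\label{cor:main}
Fix $0<\mu<L$ and $\rho,R,\sigma>0$. As $N/t\to\infty$,
\[
\sup_d\ \inf_{\text{\rm algorithms}}\ \sup_{\text{\rm problems}}\ \E\norm{\hat x-x^*}^2=(t/N)^{\alpha_*+o(1)},
\]
where the algorithms make $N$ calls and the problems satisfy Assumptions~\ref{as:f}--\ref{as:noise}.
\end{corollary}
For $L$-smooth samples the equation is $G(\alpha_*)=2\mu/(L+\mu)$. Lemma~\ref{lem:G} then gives $\alpha_*\sim\frac2\pi\sqrt{2\mu/L}$ as $L/\mu\to\infty$. Since $G(1/2)=1-\ln(1+\sqrt2)/\sqrt2$, the exponent is already below $1/2$ when $L/\mu\ge4.4$.

\section{Application to the consensus problem}
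Suppose that $d$ agents hold the coordinates of $x^0\in\R^d$ and want to compute their average. At time $k$ they can multiply a vector by a symmetric gossip matrix $W(Z_k)$ with $W(z)\mathbf 1=0$ and $-\rho I\preceq W(z)\preceq LI$. Assume that $\E_\pi W(Z)\succeq\mu I$ on $\mathbf 1^\perp$ and that the chain satisfies Assumption~\ref{as:chain}. Graph Laplacians have $\rho=0$, and $\rho>0$ allows links of negative weight.

As in \cite{solodkin}, this is problem \eqref{eq:problem} with $F(x,z)=\frac12x^\top W(z)x$ on the affine space $x^0+\mathbf 1^\perp$. We take $x^0$ as the origin. The minimizer $x^*$ is the consensus vector, and $\sigma=0$. In Algorithm~\ref{alg}, each oracle call is one communication round, and multiplication by $A$ is local. For every $\alpha<\alpha_*$ and $N\ge Ct$, Theorem~\ref{th:upper} gives
\[
\E\norm{\hat x-x^*}^2\le C\,(t/N)^\alpha\ln^2(N/t)\,\norm{x^0-x^*}^2 .
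\]
The constant depends neither on the number of agents nor on the mixing time, and for Laplacians every $\alpha<1$ is allowed. If the links evolve simultaneously as independent copies of one chain, then $t$ is the relaxation time of a single link. The samples in Theorem~\ref{th:lower} are not quadratic, so we do not claim that this exponent is optimal for consensus.

\end{document}
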